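# Spin Glass Games with N Moves: Collapse to Finitely Many Rounds and the Thermodynamic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players take turns choosing a free site of a Gaussian two-body mean-field spin glass and fixing its state from a finite set. One maximizes the final energy and the other minimizes it. We prove that the value per site converges whenever the maximizer's turns have a constant asymptotic density $\alpha\in(0,1)$, and that the limit depends on the order of turns only through $\alpha$. To any accuracy, the game with $N$ moves has the same value per site as a game with a bounded number of alternations. We do not obtain a closed formula for the limit.

## 1. Introduction

Statistical mechanics describes the typical optimum of many hard problems. Varga [1] proposed to treat adversary games in the same way, placing one player at negative temperature with the negative replicas of Dotsenko, Franz and Mézard [2]. His main example is
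$$\frac1N\min_{h\in\{\pm1\}^N}\max_{s\in\{\pm1\}^N}\Big(\sum_{i<j}J_{ij}s_is_j+g\sum_ih_is_i\Big),\tag{1}$$
and he ends by setting up games with more moves. Such a programme presupposes a thermodynamic limit. It also raises the question whether ever more alternations keep changing the value.

For one player much is now known. Guerra and Toninelli [3] proved that the limit exists for convex covariances. Ho [4] removed convexity, and the limit was identified in [5]; see also [6]. For two players there are replica calculations [7] and rigorous results on matrix games in mixed strategies [8]. These works do not cover spin games with a growing number of alternations.

We treat the game in which sites are claimed one at a time, in an order chosen by the players. Sec. 2 states the results. Sec. 3 proves convergence for a fixed number of moves. Sec. 4 reduces $N$ moves to a fixed number, using a version of Varga's nested free energy.

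## 2. Beyond the polynomial-time hierarchy

A game with a fixed number of alternations belongs to a fixed level of the polynomial-time hierarchy. Games in which the players repeatedly pick a variable and set it are often PSPACE-complete [9]. Here is their spin glass version.

Let $\gamma$ be the law of an $N\times N$ matrix $W$ with independent $\mathcal N(0,1/N)$ entries. The maximizer $(+)$ and the minimizer $(-)$ have disjoint, finite, nonempty sets of *marks* $\mathcal A_+,\mathcal A_-$. Put $\mathcal A=\mathcal A_+\cup\mathcal A_-$. For arbitrary functions $\psi,\phi$ let
$$H(x)=\sum_{i\ne j}W_{ij}\psi(x_i,x_j)+\sum_i\phi(x_i),\qquad x\in\mathcal A^N .$$
An *order* is a word $\omega\in\{+,-\}^N$. At turn $k$, player $\omega_k$ chooses an unmarked site and gives it one of his marks. Both players know $W$, $\omega$ and all earlier moves. Let $M(\omega)$ be the value of $H$ under optimal play. For $\alpha\in(0,1)$, the *discrepancy* of $\omega$ is
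$$\max_n\big|\#\{k\le n:\omega_k=+\}-\alpha n\big| .$$

**Theorem 1.** *Fix $\mathcal A_\pm,\psi,\phi$ and $\alpha\in(0,1)$. There is a constant $\mu$ with the following property. For every $\epsilon>0$ there is $q>0$ such that every deterministic sequence of orders $\omega^N$ of discrepancy at most $qN$ satisfies*
$$\limsup_{N\to\infty}|M(\omega^N)/N-\mu|\le\epsilon\quad\text{almost surely.}$$
*In particular, $M(\omega^N)/N\to\mu$ if the discrepancy is $o(N)$.*

The admissible orders include ones with only $O(1/q)$ alternations. The theorem covers Ising and Potts spins, as well as games in which the mark only records who owns the site.

Insensitivity to the order is not a general property of positional games [10]. Split the sites into pairs, and count the pairs owned entirely by the maximizer. With strict alternation the value is $0$, since the minimizer always takes the partner site. With alternating blocks of $2k=o(N)$ turns, the maximizer wins $k$ fresh pairs in each round while at most $2k$ are spoiled, so he gets at least $N/6-o(N)$.

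We need a general result on a fixed number of moves. A *$K$-move game* starts from a labelling $x^0\in A_0^N$ with fixed positive rational proportions. At move $k$ a prescribed player chooses $x^k\in A_k^N$. All alphabets are finite. For joint labels $a,b\in A_0\times\dots\times A_K$, let $1_a$ be the indicator of the sites labelled $a$, let $p_a$ be their proportion, and put $e_{ab}=1_a^{\top}W1_b/N$. The payoff is a continuous function $\Theta(p,e)$ that is Lipschitz in $W$ for the operator norm, uniformly in $N$ and the labels.

**Theorem 2.** *For $W\sim\gamma$, the expected value of every $K$-move game converges as $N\to\infty$.*

This includes (1) for every $g$.

## 3. Spin games

We prove Theorem 2 by copying moves between systems of different sizes. Each move is first enlarged until it hides no further structure, as in the zero-one law of Shelah and Spencer [11]. It is then copied by quiet planting [12].

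### 3.1. Closed ensembles

Write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and
$$\|A\|_\square=N^{-1}\max_{u,v\in[-1,1]^N}u^\top Av .$$
In this section $|v|^2=N^{-1}\sum_i|v_i|^2$ for arrays indexed by sites. Put $W_s=\sqrt{1-s}\,W+\sqrt s\,G$ with an independent $G\sim\gamma$, and $\mathsf TF(W)=\mathbb E_GF(W_s)$. We use three standard facts [13, 14].

**(a)** Let $\nu$ be a Gaussian law of covariance $I/N$ on a space of matrices, multiplied by a log-concave factor. Any $\nu'$ can be coupled to $\nu$ with mean squared Frobenius distance at most $2\,\mathrm{KL}(\nu'\|\nu)/N$. Also, $\nu$ satisfies the Gaussian Poincaré inequalities in $L^2$ and $L^4$.

**(b)** For $Z>0$, the entropy inequality gives
$$\mathsf T\log Z(A)\le\log\mathsf TZ(B)+\tfrac N{2s}\|A-B\|_F^2 .$$

**(c)** For a probability density $Z$, reverse hypercontractivity and Jensen's inequality give
$$\mathbb E_\gamma\log\mathsf TZ\ge s^{-1}\log\mathbb E_\gamma Z^s\ge-s^{-1}\mathrm{KL}(Z\gamma\|\gamma).$$

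For any random matrix $W$ put $D(W)=\mathrm{KL}(\mathrm{Law}(W)\|\gamma)/N$. A *probe* of size $m$ is a random labelling $\xi\in[m]^N$, defined jointly with $W$, together with a partition into *cells* that is determined by $\xi$ and coarser than it. Let $Q$ project onto the vectors with sum zero on every cell. The *data* of the probe are $f=(\xi,W-QWQ)$. Conditionally on $f$, its *remainder* is
$$U^f=QWQ+(G-QGQ),$$
with $G\sim\gamma$ independent. Define
$$D(W|\xi)=\mathbb E_fD(U^f),\qquad \mathrm{def}_m(W)=D(W)-\inf_{\xi\text{ of size }m}D(W|\xi).$$
Note that $0\le D(W|\xi)\le D(W)+\log m$.

A *test* of size $m$ is a function $Z=\sum_{\xi\in[m]^N}w_\xi$ with $\mathbb E_\gamma Z=1$, where $w_\xi\ge0$ depends only on $W-Q_\xi WQ_\xi$. Its *planted law* is $w_\xi(W)\gamma(dW)$.

**Lemma 1.** *(i) For every probe, $\mathbb E_f\,\mathrm{def}_{m'}(U^f)\le D(W|\xi)-\inf_{\xi'}D(W|\xi')$, where $\xi'$ ranges over probes of size $mm'$ that refine $\xi$.*

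*(ii) Let $Z>0$ be a test, and sample $\xi$ with probability $w_\xi(W)/Z(W)$. Let $NI$ be the relative entropy of the resulting data with respect to their planted law. Then*
$$I+D(W|\xi)=D(W)-N^{-1}\mathbb E\log Z(W).\tag{2}$$
*In particular, $\mathbb E\log Z(W)\le N\,\mathrm{def}_m(W)$.*

*Proof.* For (i), select measurably a nearly optimal probe of each $U^f$. Refining its cells by those of $\xi$ lowers the conditional relative entropy, by the chain rule. Forgetting $G$ lowers it again, by convexity. What remains is $D(W|\xi')$ for the combined probe. Both sides of (2) equal $N^{-1}$ times the relative entropy of $(\xi,W)$ with respect to the planted law. ∎

Fix a nonprincipal ultrafilter on the integers $j$, and take limits along it. An *ensemble* is a sequence of random matrices of sizes $N_j$ divisible by $j!$, with $\lim D(W)<\infty$. It is *$(\epsilon,B)$-closed* if $\lim\mathbb E\|W\|^2\le B^2$ and $\lim\mathrm{def}_m(W)\le\epsilon$ for every $m$. Gaussian ensembles are $(0,2)$-closed.

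### 3.2. A lower bound for free energies

Call $F$ *regular* if
$$F(W)=\frac1N\mathbb E_\sigma\log\int\exp h_{\sigma,\theta}(WY_\theta,W^\top Y_\theta)\,\pi(d\theta),$$
with the following properties, uniformly in $N$:

- The $N\times d$ arrays $Y_\theta$ have bounded entries, and $d$ is fixed.
- The partial derivatives of $h_{\sigma,\theta}$ of each positive order are bounded.
- The family is invariant in law under the permutations preserving some labelling with fixed positive proportions.

Such an $F$ is Lipschitz for $\|\cdot\|_\square$.

**Lemma 2.** *Let $W$ be $(\epsilon,B)$-closed, $F$ regular and $\delta>0$. There are random matrices $R$ with*
$$\lim\mathbb E\|R\|_F^2\le2\epsilon,\qquad\lim\big(\mathbb EF(W-R)-\mathbb E_\gamma F\big)\ge-\delta .$$

*Proof.* Since $s$ may be arbitrarily small, it suffices to treat $\mathsf TF$. Let $\Sigma_{ij}(W)$ be the Gibbs average of $Y_i\cdot Y_j$ at $W_s$, averaged over $\sigma$ and $G$. The first two steps use the tree expansions of [15, 16].

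*Step 1: reduction to trees.* Expand $\Sigma_{ij}$ in the orthonormal Hermite polynomials of $g=\sqrt NW$, which are indexed by directed multigraphs on $[N]$. Degrees above $k$ have squared norm $O((1-s)^k)$. Discard them, with $k$ large.

Consider the terms in which the component of $i$ is a given graph $\Gamma$ with $e$ edges. Their squared norm is at most $\mathbb E(\partial^\Gamma\Sigma_{ij})^2=O(N^{-e})$. Only $O(N^{e-1})$ such graphs fail to be simple trees or contain $j\ne i$, so these terms are negligible.

Each remaining index is a disjoint union of a tree $\tau$ rooted at $i$ and a graph $\Gamma'$. By invariance, its coefficient depends only on $j$, $\Gamma'$ and the labelled isomorphism class $\mathsf t$ of $\tau$. Put $z_i^{\mathsf t}=\sum_{\tau\cong\mathsf t}\prod_{e\in\tau}W_e$. If we drop the disjointness condition, the sum becomes
$$\sum_{\mathsf t}z_i^{\mathsf t}u_j^{\mathsf t},\tag{3}$$
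where $u_j^{\mathsf t}$ has bounded degree and, by Parseval's identity, bounded second moment.

We check that dropping disjointness costs $O(1/N)$ in mean square, averaged over $i$. Use the product formula for Hermite polynomials. In the part without contractions, each index arises boundedly often, and only a fraction $O(1/N)$ of the pairs $(i,\tau)$ meets $\Gamma'\cup\{j\}$.

A contraction is controlled by the operator norm of the kernel
$$N^{-1}\sum_{i,\mathbf r}\hat z_i(\mathbf e,\mathbf r)\hat z_i(\mathbf e',\mathbf r),$$
where $\hat z$ denotes Hermite coefficients, $\mathbf e,\mathbf e'$ are the contracted edges and $\mathbf r$ the others. Suppose the tree has $e$ edges and $\mathbf e$ covers $v$ vertices. There are $O(N^{e+1-v})$ choices of $(i,\mathbf r)$. By connectedness there are then $O(N^{v-1})$ choices of $\mathbf e'$. Each term is $O(N^{-1-e})$, so the Schur test gives the bound $O(1/N)$.

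*Step 2: trees are found by queries.* A *query procedure* produces a bounded number of successively finer partitions of bounded size, each chosen from the data of the preceding one. Consider the vectors with bounded moments that can be approximated arbitrarily well, under $\gamma$, by vectors constant on the final cells of such procedures. This class contains the label indicators and is closed under sums and products. It is also closed under $W$ and $W^\top$ when the image has bounded moments: round the known vectors $W1_c$ and $W^\top1_c$ for all cells $c$.

It contains every $z^{\mathsf t}$. To see this, define $z^\Gamma$ in the same way for a connected rooted multigraph with $e$ edges. A nonzero term of $\mathbb E(z_i^\Gamma)^2$ has size $O(N^{-e})$ and uses every edge at least twice, so it has at most $e$ free vertices. The leading terms are trees with every edge used exactly twice. Hence $z^\Gamma=o(1)$, unless $\Gamma$ is a rooted simple tree $\mathsf t'$ with pendant trees of double edges. In that case the same count gives $z^\Gamma=cz^{\mathsf t'}+o(1)$.

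If the root of $\mathsf t$ has degree at least two, split $\mathsf t$ there and multiply the two vectors. If it has degree one, apply $W$ or $W^\top$ to the vector of the subtree, and multiply by the indicator of the root label. Either operation gives a nonzero multiple of $z^{\mathsf t}$, plus smaller trees, plus $o(1)$. Induction proves the claim.

By (3), some query procedure therefore makes $\limsup\mathbb E_\gamma\|Q\Sigma/N\|_F$ as small as we wish.

*Step 3: coupling.* Each query reveals a new orthogonal component of the matrix. Run the procedure on $W$ with corrected answers: at each stage use (a) to couple the conditional law of the true component with the Gaussian law, and give the Gaussian sample to the procedure. At the end couple the unrevealed component in the same way.

The corrected components form a matrix $\widetilde W\sim\gamma$. Write $W-\widetilde W=R+R'$, where $R'=QR'Q$ is the difference of the unrevealed components. Conditionally on the auxiliary randomness, the sequence of partitions is a probe of $W$ of bounded size $m$. The chain rule gives
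$$\mathbb E\|R\|_F^2\le2\,\mathrm{def}_m(W),\qquad\mathbb E\|R'\|_F^2\le2D(W).$$
By Jensen's inequality for the Gibbs measure,
$$\mathsf TF(\widetilde W+R')\ge\mathsf TF(\widetilde W)-C\|R'\|_F\,\|Q\Sigma(\widetilde W)/N\|_F^{1/2}.$$
Step 2 makes the mean of the last term smaller than $\delta$. ∎

### 3.3. Planted systems

A *template* specifies a finite alphabet with positive rational proportions, maps from it to $A_0$, to $A_1$ and to a set of cells, a rational matrix $\bar L$, and a positive integer $\lambda$. Let $\zeta$ range over the labellings with these proportions that project to $x^0$. Put $L_\zeta=(\bar L_{\zeta_i\zeta_j}/N)$; we require $QL_\zeta Q=0$. Let $Y$ be the indicator array of the cells, and set
$$S_i=\big((W-L_\zeta)Y,(W-L_\zeta)^\top Y\big)_i,\qquad w_\zeta=\exp\Big(-\lambda\sum_i\sqrt{1+|S_i|^2}\Big).$$
Normalize $\sum_\zeta w_\zeta$ to a test $Z_0$. For fixed $s\in(0,1)$, each $Z_r=\mathsf T^rZ_0$ is again a test.

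Under the planted law of $Z_0$, given $\zeta$, the matrix is $L^{\rm pl}+QGQ$ with independent summands. Moreover,
$$\lim_{\lambda\to\infty}\limsup_N\mathbb E\|L^{\rm pl}-L_\zeta\|_F^2=0.\tag{4}$$
Indeed, $\gamma(|S|\le\delta)\ge e^{-C_\delta N}$, so the planted mean of $N^{-1}\sum|S_i|$ tends to zero as $\lambda\to\infty$. The mean of $S_i$ depends only on $\zeta_i$, and its central fourth moment is bounded by (a). This upgrades the convergence to mean square.

**Lemma 3.** *The quantity $\kappa_N=N^{-1}\mathrm{KL}(Z_1\gamma\|\gamma)$ converges along the sizes compatible with the proportions.*

*Proof.* We show that $|\kappa_{kn}-\kappa_n|\le C_kn^{-1/8}$. Then $\kappa^*(n)=\lim_r\kappa_{2^rn}$ exists, differs from $\kappa_n$ by $O(n^{-1/8})$, and satisfies $\kappa^*(kn)=\kappa^*(n)$. Hence it is constant, and the lemma follows. The use of balanced blocks and conditional log-concavity parallels [4], where the latter idea is credited to Aronow and Lopatto. The overlap estimate is of the type in [17].

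Split $N=kn$ sites into $k$ blocks with equal proportions of $x^0$, and restrict $\zeta$ to have the exact proportions in each block. Let $G,G'$ be independent Gaussian matrices with entry variances
$$v_{ij}=t/N+(1-t)1\{i,j\text{ in one block}\}/n,$$
and put $W=\sqrt{1-s}\,G+\sqrt s\,G'$. Tilt the law of $(\zeta,G,G')$ by $w_\zeta(W)$. Define the bounded vectors $X_i=(Y_i,\nabla_{S_i}\log w_\zeta)$.

Observe $G$ and $O_i=\sqrt hX_i+\eta_i$, with standard Gaussian $\eta_i$ and $h\le1$. Put
$$\mathcal H=\log w_\zeta+\sum_i\big(\sqrt hO_i\cdot X_i-\tfrac h2|X_i|^2\big).$$
Let $Z(G,O)$ be the untilted average of $e^{\mathcal H}$ over $(\zeta,G')$, and let $\langle\cdot\rangle$ be the posterior. Let $\mathcal K(t,h)$ be the relative entropy of $(G,O)$ with respect to independent untilted Gaussians.

Then $0\le\mathcal K(t,h)-\mathcal K(t,0)\le CNh$ and $\mathcal K(0,0)=N\kappa_n$. Also $\mathcal K(1,0)=N\kappa_N+O(\log N)$. This holds because balanced labellings form at least a polynomial fraction of all labellings, and the planted mean of $\log Z_1$ is the same for every $\zeta$.

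With $\partial_{ij}=\partial/\partial W_{ij}$, the heat equation gives
$$\partial_t\mathcal K=\mathrm{Cov}(\Xi,\log Z)+\frac{1-s}2\sum_{ij}\dot v_{ij}\mathbb E\langle\partial_{ij}\mathcal H\rangle^2,\tag{5}$$
where $\Xi=\frac12\sum\dot v_{ij}\big((\partial_{ij}\mathcal H)^2+\partial_{ij}^2\mathcal H\big)$. For arrays with block means $\bar u_b$ and overall mean $\bar u$,
$$\sum_{ij}\dot v_{ij}u_iu'_j=-n\sum_b(\bar u_b-\bar u)(\bar u'_b-\bar u').\tag{6}$$

Given $\zeta$, the variables $(G,G',\eta)$ in standard coordinates satisfy Poincaré's inequality. The conditional mean of $\log Z$ does not depend on $\zeta$, so $\mathrm{Var}(\log Z)\le CN$.

By balance, the second derivatives in $\Xi$ cancel up to $O(1)$. By (6), the remaining part is $n$ times a quadratic form in differences of block means. These differences are centred, since blocks can be exchanged, and are $O(N^{-1/2})$ in $L^4$. Thus $\|\Xi\|_2\le C$, and the covariance in (5) is $O(\sqrt N)$.

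Again by (6), the last term of (5) is at most $CN(h+\sum_b\mathrm{Var}R_b)$ in absolute value. Here $R_b=n^{-1}\sum_{i\in b}X_i^1\otimes X_i^2$ is the overlap of two posterior samples.

It remains to bound $\mathrm{Var}R_b$. Realize the observations for different $h$ with one Brownian motion. The posterior mean $m_h$ of $X$ is a bounded martingale whose diffusion matrix is the posterior covariance $C_h$. Therefore
$$\int_0^\infty\mathbb E\|C_h\|_F^2dh\le CN,\qquad\int_0^{h_0}\Delta_h\,dh\le Cr,\qquad\Delta_h:=\mathbb E|m_{h+r}-m_h|^2 .$$
The posterior variance of $R_b$ is at most $C\|C_h\|_F/N$.

To treat $\langle R_b\rangle$, fix a unit vector $c$ and observe $(c\cdot X_i)_{i\in b}$ for an additional time $r$. By Itô's formula, the change in $\log Z$ is
$$\tfrac r2\sum_{i\in b}(c\cdot m_{h,i})^2+O_{L^1}\big(\sqrt{Nr}+Nr\sqrt{\Delta_h}\big).$$
Both logarithms have variance $O(N)$. By polarization, the average of $\mathrm{Var}R_b$ over $h\in[0,h_0]$ is at most
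$$C\big((Nh_0)^{-1/2}+(r\sqrt N)^{-1}+\sqrt{r/h_0}\big).$$
Take $h_0=N^{-1/8}$ and $r=N^{-3/8}$, and integrate (5). ∎

### 3.4. Copying a move

Normalize payoffs to lie in $[0,1]$ and to be $1$-Lipschitz. Let $v(W)$ be the limit of the expected value in the ensemble $W$.

**Proposition 4.** *For all $K,B$ and $\eta>0$ there is $\epsilon>0$ such that $|v(W)-v(W')|\le\eta$ for every normalized $K$-move game and all $(\epsilon,B)$-closed ensembles $W,W'$. Their sizes need not agree.*

*Proof.* For $K=0$, use the initial labelling as a probe and put $P=I-Q$. The chain rule and (a) give $\lim\mathbb E\|PWP\|_F\le\sqrt{2\epsilon}$, and the payoff depends only on $PWP$.

For the induction step we may assume that the maximizer starts. It suffices to prove $v(W')\ge v(W)-C\eta$, where $C$ denotes absolute constants. Put $B'=C(B+1)/\eta$, choose $s$ with $B'\sqrt s\le\eta$, and put $\epsilon'=C\epsilon/\eta$.

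*Closing the move.* Among sequences of probes of bounded size that record $x^0$ and an optimal first move in $W$, choose one whose $\lim D(W|\xi)$ is within $\epsilon$ of the infimum. By Lemma 1(i), its remainders have mean defect at most $\epsilon$ in the limit. We can fix data $f$ such that, conditionally on $f$ and in the limit:

- the remainder $U$ is $(\epsilon',B')$-closed, and $\mathbb E\|W\|^2\le B'^2$;
- the expected value is at least $v(W)-\eta$;
- $N^{-1}\mathbb E\log Z_2(W)\le\epsilon'$ for every template.

Indeed, the second property has probability at least $\eta$, and Markov's inequality handles the others. For the first, let the size $m$ in the defect grow slowly with $j$. For the third, apply Lemma 1(ii) to the normalized sum of $1$ and a slowly growing list of the countably many tests $Z_2$.

*Rounding.* Now $W=L+QUQ$, where $L$ is deterministic, has bounded rank and has norm at most $2B'+o(1)$. For any $\delta>0$ there are a template and a labelling $\zeta$, with projection $\bar Q$, such that
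$$W=L_\zeta+\bar QU\bar Q+E_1+E_2,\qquad\lim\mathbb E\|E_1\|_F^2\le\delta,\quad\lim\mathbb E\|E_2\|_\square=0.\tag{7}$$
To obtain this, write $L$ in terms of the normalized cell indicators and finitely many vectors of bounded norm. Cells of vanishing proportion contribute only to $E_2$. So do the entries of these vectors above a slowly diverging threshold. What remains is uniformly square integrable and can be rounded to finitely many rational values. Finally, relabel an arbitrarily small fraction of sites, within the classes of $x^0$, to obtain exact rational proportions.

We may assume that $\delta\le\epsilon$, that $\|L_\zeta\|\le2B'+1$, and that the move recorded by $\zeta$ loses at most $\eta$. By (4), choose $\lambda$ so that $\limsup\mathbb E\|L^{\rm pl}-L_\zeta\|_F^2\le\epsilon$.

*The planting is nearly quiet.* Let $\kappa=\lim\kappa_N$. The functional
$$U\mapsto N^{-1}\mathbb E\,(\mathsf T\log Z_1)(L^{\rm pl}+\bar QU\bar Q)$$
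is regular, because $\bar Q$ has bounded absolute row sums. Its Gaussian mean is $\kappa_N$. Apply Lemma 2, then (7), then (b). This gives
$$\kappa\le\lim N^{-1}\mathbb E[\log Z_2(W)\mid f]+C\epsilon'/s\le C\epsilon'/s .$$

*The copy.* By Lemma 3, the same $\kappa$ applies at the sizes of $W'$. By (c), $\lim N^{-1}\mathbb E_\gamma\log Z_2\ge-\kappa/s$. Lemma 2 for $N^{-1}\mathsf T\log Z_2$, followed by (b), gives
$$\lim N^{-1}\mathbb E\log Z_3(W')\ge-(\kappa+\epsilon)/s .$$
Sample $\zeta'$ from the weights of $Z_3(W')$, and play the move it records. Put $\epsilon''=\epsilon+(\kappa+\epsilon)/s$. By (2) and closedness, $\lim I\le\epsilon''$. By (2) and Lemma 1(i), the remainders $U'$ have limiting mean defect at most $\epsilon''$.

Given $\zeta'$, the planted law is of the kind in (a), since $\mathsf T$ preserves log-concavity. Hence
$$\lim\mathbb E\|W'-Q'W'Q'-L_{\zeta'}\|\le C(\sqrt{\epsilon''}+B'\sqrt s).$$

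Both continuations are thus, up to $C\eta$, the same $(K-1)$-move game. It starts from the template labelling and evaluates the old payoff at $L_\zeta+\bar QU\bar Q$. This is a continuous function of the new statistics, and it is $1$-Lipschitz in $U$.

As before, fix data for which $U'$ is $(C\epsilon''/\eta,B')$-closed and the continuation value exceeds its mean by at most $\eta$. For small $\epsilon$, the induction hypothesis applies to $U$ and $U'$. ∎

*Proof of Theorem 2.* Since $\|W\|\le3$ with overwhelming probability, we may truncate and normalize the payoff. Proposition 4 shows that all Gaussian ensembles give the same limit. Deleting $o(N)$ sites changes the value by $o(1)$, and every sequence of sizes has a subsequence that can be made divisible by $j!$ in this way. ∎

## 4. Multi-move games

The main estimate is the following.

**Proposition 5.** *For every $\epsilon'>0$ there is $q>0$ such that, for large $N$, any two orders of discrepancy at most $qN$ satisfy $|\mathbb EM(\omega)-\mathbb EM(\omega')|\le\epsilon'N$.*

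A player could imitate a strategy for another order with a short delay, if his opponent did not take the intended sites in the meantime. We introduce a game at positive temperature in which he may seize such sites back. We then show by a cavity argument [18] that this right is almost worthless. The notation of Sec. 3 is no longer in force.

### 4.1. The game at positive temperature

Put $\alpha_+=\alpha$ and $\alpha_-=1-\alpha$. Fix a small $\epsilon$, and put $F=\epsilon^{-1/2}$. Let $\beta$ be large and $\delta=\beta^{-6}$. Choose
$$1/f,\quad\Lambda,\quad1/w,\quad L,\quad1/q$$
in this order, each a sufficiently large fixed power of $\beta$. We send $N\to\infty$ with these parameters fixed. Constants $C$ may depend on $\epsilon$ but not on $\beta$. Constants $c,C_0$ depend on neither.

Draw $\beta_\pm$ uniformly from $[\beta,2\beta]$ and $\Lambda_\pm$ uniformly from $[(1-\epsilon/2)\Lambda,\Lambda]$, independently, and show them to the players. The game has $T=LN$ steps. At each step Nature intervenes with probability $N^{-1/2}$, as described below. Otherwise player $\pm$ is called, with probability $\alpha_\pm$. He may

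- pass;
- play a *blank*, which marks nothing and costs him the fee $F/\alpha_\pm$; or
- name an open site and put one of his marks on it.

If the maximizer names a site before time $(1-\epsilon)T$, then with probability $\lambda\in[0,1-\epsilon]$ the minimizer may *seize* it and put his own mark there instead.

Let $n_\pm(t)$ count the marks and blanks of each player, and set
$$d_\pm(t)=\frac{n_\pm(t)}{\alpha_\pm N}-\frac tT,\qquad P_\pm=\frac1T\sum_{t=1}^T\varrho(d_\pm(t)),\qquad\varrho(d)=\sqrt{1+d^2}-1.$$
The payoff is $H(x)-N\Lambda_+P_++N\Lambda_-P_-$, together with the fees and Nature's terms. Unmarked sites contribute zero to $\psi$ and $\phi$.

For a mark $a$ of player $\pm$, define the following functions of the completed play:
$$\Psi^a=N^{-1/2}\big(\psi(a,x_j),\psi(x_j,a)\big)_{j\le N},\qquad\xi_t^a=\phi(a)\mp\frac{\Lambda_\pm}{\alpha_\pm T}\sum_{r>t}\varrho'(d_\pm(r)).$$
For a blank use $\Psi^a=0$ and $\phi(a)=\mp F/\alpha_\pm$. Let $g_i=\sqrt N(W_{ij},W_{ji})_{j\ne i}$. To *erase* a site is to close it without a mark. Putting $a$ on site $i$ at step $t+1$ is equivalent to erasing $i$ and adding $g_i\cdot\Psi^a+\xi_t^a+O(\Lambda/N)$ to the payoff.

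Nature's intervention imitates this. She picks a uniform mark or blank $a$. If it is a mark, she picks a uniform site and erases it if it is open. She then adds $\sqrt u\,g\cdot\Psi^a+u\xi_t^a$ to the payoff. Here $g$ is a fresh standard Gaussian vector, and $u$ is $0$, $1$ or uniform on $[0,1]$ with equal probabilities. The expected supremum of the total added in this way is $o(N)$.

Values are defined backwards. At chance nodes we average. At a decision of player $\pm$ we put
$$V=\pm\beta_\pm^{-1}\log\sum_o\rho(o)e^{\pm\beta_\pm V(o)}.\tag{8}$$
The reference law $\rho$ gives weight $1/L$ to the blank, $1/(LN|\mathcal A_\pm|)$ to each legal pair of site and mark, and the rest to passing. For a decision to seize, it is uniform on declining and the available marks. Equivalently, each player pays $\beta_\pm^{-1}$ times the relative entropy of each of his decisions with respect to $\rho$.

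Let $V_\lambda$ be the initial value. Unless stated otherwise, $\mathbb E$ averages over $W$, the parameters, and play according to the Gibbs weights in (8). The derivative of a node's value with respect to a parameter of the payoff is the conditional mean of the derivative of the payoff.

Each player can keep his $d_\pm=o(1)$ using blanks alone, so $|V_\lambda|\le CN(1+\|W\|)$. Integrating the derivatives in $\Lambda_\pm$ and $\beta_\pm^{-1}$ gives, uniformly in $\lambda$,
$$\mathbb EP_\pm\le C/\Lambda,\qquad\mathbb E\sum_{\text{decisions}}\mathrm{KL}\le C\beta N.\tag{9}$$

### 4.2. Imitation with a delay

**Lemma 6.** *For large $\beta$ and $N$, every order $\omega$ of discrepancy at most $qN$ satisfies $\mathbb EV_{1-\epsilon}\le\mathbb EM(\omega)+C_0\sqrt\epsilon N$.*

*Proof.* We give the minimizer a strategy. He runs an imaginary game with order $\omega$, in which he plays optimally. Whenever the maximizer really marks a site that is open in the imaginary game, he enters this as the maximizer's next move. Sites erased by Nature are entered in the same way, with arbitrary marks. His imaginary moves go into a queue $\mathcal Q$. Any $k$ consecutive entries produce $k\alpha_-/\alpha_++O(qN)$ replies.

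His target count is
$$\tau=(1-\epsilon)\frac{\alpha_-}{\alpha_+}n_++\epsilon\alpha_-N\frac tT .$$
He keeps $n_-+|\mathcal Q|-\tau$ in $[qN,C_1qN]$, with $C_1$ large in terms of $\alpha$, by two rules.

- If it is too large, he *abandons* elements of the queue.
- If it is too small, he enters a *dummy* move for the maximizer, and queues that site itself as well as his replies.

When called with $n_-<\tau$, he plays a uniform element of $\mathcal Q$, which then has at least $qN$ elements. Otherwise he passes. He seizes exactly the sites of $\mathcal Q$, whenever allowed. A queued site taken by the opponent or by Nature is *lost*. The number $\ell$ of lost sites has mean at most $\epsilon N+o(N)$.

This first phase ends when the imaginary game ends, or at time $(1-\epsilon)T$. Afterwards he follows the same target with uniform open sites, and with blanks once fewer than $\epsilon N$ sites are open.

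The deficit $\tau-n_-$ has bounded increments and negative drift when positive, so its maximum is $o(N)$. Hence $d_-=(1-\epsilon)d_++O(q)$ throughout. By convexity of $\varrho$,
$$\Lambda_-P_--\Lambda_+P_+\le-\tfrac\epsilon2\Lambda P_++C_0\Lambda q.\tag{10}$$

We now count errors. Between two dummies, $k$ real entries increase $n_-+|\mathcal Q|-\tau$ by at most $C_0\epsilon k+O(qN)$, before abandonments and apart from Nature's entries. The width of the band absorbs the $O(qN)$ term and the overshoot after a dummy. Thus at most $C_0\epsilon N$ sites are abandoned in all.

Let $b$ count the maximizer's blanks in the first phase. Each of his moves is entered, except for blanks and moves on lost or abandoned sites. Comparing the total supply to the queue with $\tau+C_1qN$ shows that there are at most $C_0(\epsilon N+b+\ell)$ dummies.

Let $y$ be the negative part of $d_+$ at time $(1-\epsilon)T$. Since $d_+$ decreases by at most $1/T$ per step, $P_+\ge cy^3-o(1)$. At the end of the first phase at most $(C_0\epsilon+y)N+b$ sites are open.

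Complete the imaginary game, with the minimizer still playing optimally. Its energy is at most $M(\omega)$. It differs from the real board on a fraction
$$D\le C_0\big(\epsilon+y+(b+\ell)/N\big)$$
of the sites. The two energies therefore differ by at most $C_0(1+\|W\|)N\sqrt D$.

The fees $Fb/\alpha_+$ absorb the contribution of $b$, up to $C_0(1+\|W\|)^2N/F$. By (10), the contribution of $y$ is negligible for large $\Lambda$. Each of the minimizer's moves costs entropy $O(\log\beta)$, and all his passes together cost $O(N)$. Finally, all but $C_0\epsilon N$ of his blanks answer blanks of the maximizer in the second phase. Because of the factor $1-\epsilon$ in $\tau$, the opponent's fees cover these, entropy included. The other blanks cost $C_0F\epsilon N$. Taking expectations proves the lemma. ∎

### 4.3. The cavity formula

At each node, let $m^a$ be the conditional mean of $\Psi^a$. Let $\chi^a$ be the Laplacian at $g=0$ of the value with $g\cdot\Psi^a$ added to the payoff. Differentiating (8) twice gives
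$$\chi^a=\mathbb E\Big[\sum_{\text{later decisions}}\pm\beta_\pm|\Delta m^a|^2\,\Big|\,\text{node}\Big],$$
where $\Delta m^a$ is the increment at that decision and the norm is Euclidean. Write $m_t^a,\chi_t^a$ for the values after $t$ steps, and $\theta_t^a$ for the conditional mean of $\xi_t^a$.

The process $m^a$ is a bounded martingale, so its quadratic variation has bounded moments. The process $\chi^a$ is bounded by $C\beta$. It is a martingale plus a process whose total variation has $L^2$ norm at most $C\beta$. By Doob's inequality, for every deterministic division of time into intervals $I$,
$$\sum_I\mathbb E\,\mathrm{osc}_I(m^a)^2\le C,\qquad\sum_I\mathbb E\,\mathrm{osc}_I(\chi^a)^2\le C\beta^2.\tag{11}$$
The process $\theta^a$ is bounded by $C\Lambda$, and is a martingale up to a drift of at most $C\Lambda/T$ per step.

For a site $i$ open at time $t$, let $m^a_{t,i}$ be $m^a$ at the node reached by erasing $i$ at step $t+1$. Let $U_t(i,a)$ be the value after putting $a$ on $i$, minus the value after erasing it. For a blank, let $U_t(a)$ be its value minus that of a pass.

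**Lemma 7.** *(i) Let $v$ be a unit vector determined by the whole play, the entries of $W$ outside $g_i$, and independent randomness. Then $\|g_i\cdot v\|_p\le C_p\beta$.*

*(ii) Up to errors tending to zero in $L^1$,*
$$m^a_{t,i}=m_t^a,\qquad U_t(i,a)=g_i\cdot m^a_{t,i}+\tfrac12\chi_t^a+\theta_t^a.\tag{12}$$
*This holds for uniform $(t,i)$, on the event that $i$ is open. It also holds for uniform $i$, on the event that $i$ gets marked, with $t+1$ the step at which this happens. For blanks, $U_t(a)=\theta_t^a$ in the same sense for uniform $t$.*

*Proof.* The gradient in $g_i$ of the log-likelihood of the play is
$$S=\sum_{\text{decisions}}\pm\beta_\pm\Delta(\nabla_{g_i}V).$$
This is a transform of a bounded martingale, so Burkholder's inequality gives $\|S\|_p\le C_p\beta$. For $X=g_i\cdot v$ and even $p$, Gaussian integration by parts gives
$$\mathbb EX^p=(p-1)\mathbb EX^{p-2}+\mathbb E[X^{p-1}v\cdot S].$$
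This proves (i). Let $K_i$ be the relative entropy of the law of $g_i$, given the play and the other entries, with respect to the standard Gaussian. The logarithmic Sobolev inequality gives $\mathbb EK_i\le C\beta^2$.

The expected sums of the squared one-step increments of $m,\chi,\theta$ are bounded in $N$. Nature intervenes with probability $N^{-1/2}$. On average over $t$, an intervention therefore changes these quantities by $O(N^{-1/2})$ in mean square.

The same smallness, as $o(1)$, holds for an intervention at a site about to be marked. Indeed, suppose that predictable sets $B_t$ of named options satisfy $\sum_t\mathbb E\rho(B_t)=o(N)$. By (9) and the entropy inequality, the expected number of times they are chosen is at most $(C\beta N+e^Ro(N))/R$ for every $R$. This is $o(N)$.

Let $\Phi(u,g)$ be the change in value caused by adding $\sqrt u\,g\cdot\Psi^a+u\xi_t^a$ after erasing $i$. Its gradient in $g$ at $u=1$ is $m^a$ at the resulting node. The derivative $\partial_u\mathbb E_g\Phi$ is the mean of $\frac12\chi^a+\theta^a$ there, up to $O(\Lambda/T)$. Poincaré's inequality and integration in $u$ show that
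$$e(g)=\Phi(1,g)-g\cdot m^a_{t,i}-\tfrac12\chi^a_{t,i}-\theta^a_{t,i}$$
satisfies $\mathbb E_ge^2\to0$ in probability. Here the index $i$ always refers to the node after erasure.

Given the play, the function $e$ does not depend on $g_i$. Its Gaussian mean and Lipschitz constant are bounded in $N$. Hence, for every $R$,
$$\mathbb E|e(g_i)|\le R^{-1}\mathbb E\big[K_i+\log\mathbb E_ge^{R|e(g)|}\big]\le C\beta^2/R+o(1).$$
Since $U_t(i,a)=\Phi(1,g_i)+O(\Lambda/N)$, this proves (12). For blanks only the integration in $u$ is needed. ∎

### 4.4. Seizing is worthless

By (12), the difference between two ways of marking a site depends on the site only through one slowly varying field. Many open sites have almost the same field. If the difference were large, one of the players would not be passing.

**Lemma 8.** *Uniformly in $\lambda\in[0,1-\epsilon]$,*
$$-N^{-1}\partial_\lambda\mathbb EV_\lambda\le C\beta^{-1}\log\beta+o(1).$$

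*Proof.* The right to seize site $i$, named with mark $a$, is worth at most $\max_b(U_t(i,a)-U_t(i,b))_+$. Fix $a\in\mathcal A_+$ and $b\in\mathcal A_-$. Write $m,\chi,\theta,U$ without a mark for the difference of the $a$ and $b$ versions.

Let $I_t$ indicate that step $t+1\le(1-\epsilon)T$ marks a site $i$ with $U_t(i)>0$. Put $\mathbf E[\cdot]=N^{-1}\sum_t\mathbb E[I_t\,\cdot]$, a measure of mass at most one. It suffices to bound $\mathbf EU_t(i)$.

Choose $t'$ uniformly among the $wT$ times following $t$. The indicator $I_t$ is known at time $t+1$, and $\mathbf E|\theta_{t+1}-\theta_t|=o(1)$. Lemma 7 and the drift bound for $\theta$ give
$$\mathbf EU_t(i)=\mathbf E\big[g_i\cdot m_{t,i}+\tfrac12\chi_t+\theta_{t'}\big]+O(\Lambda w)+o(1).\tag{13}$$

*Idle times.* Call a time *idle* if each player, if called, would pass with probability at least $1/2$. By (9), the expected number of marks and blanks before $(1-\epsilon/2)T$ is at most $CN$. So is the expected number of non-idle times before then. Under $\mathbf E$, the time $t'$ has density at most $1/w$ relative to a uniform time. Thus non-idle $t'$ have mass at most $C/(wL)$, and contribute $O(1/\beta)$ to (13).

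At an idle time, (8) shows that being called is worth at most $\beta^{-1}\log2$ more than passing, to either player. Let $J$ be any set of at least $fN$ open sites, and put $\Delta_j=U_{t'}(j,a)-\min_{b'}U_{t'}(j,b')$. Either player can draw $j$ uniformly from $J$, name it if $\Delta_j>0$, and pass otherwise, at entropy $O(\log\beta)$. The maximizer uses $a$, and the minimizer his best mark. Since $\lambda\le1-\epsilon$, the two outcomes differ by at least $\epsilon(\Delta_j)_+$. Therefore
$$\frac1{|J|}\sum_{j\in J}U_{t'}(j)\le C\frac{\log\beta}\beta.\tag{14}$$
The same comparison for blanks gives
$$\theta_{t'}\le C\tag{15}$$
at idle times, up to an error that is $o(1)$ in $L^1$.

*Similar sites.* Let $\mathcal G$ be the event that $|d_\pm|\le f$ up to time $(1-\epsilon/2)T$. Since $d_\pm$ decreases by at most $1/T$ per step, its failure forces $P_++P_-\ge cf^3$. So $\mathbb P(\mathcal G^c)\le C/(\Lambda f^3)$. On $\mathcal G$, at most $(r+2f)N$ sites are marked during any $rT$ consecutive steps in this range.

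Divide time into epochs of $\delta T$ steps. For each epoch after the first, draw an independent uniform time $t_0$ in the preceding epoch. Give the sites open at $t_0$ the labels $z_j=g_j\cdot m_{t_0,j}$. Group them by dividing $[-\beta^4,\beta^4]$ into intervals of length $1/\beta$. Let $J$ consist of the sites in the group of $i$ that are still open at $t'$.

Call the situation *bad* if $\mathcal G$ fails, or $t$ lies in the first epoch, or $|z_i|>\beta^4$, or $|J|<fN$. On $\mathcal G$, the last condition implies that the group had at most $4fN+o(N)$ open sites at time $t$. This occurs for at most $5fN$ marked sites per group and epoch. With Lemma 7(i), the bad mass is at most
$$C\big(1/(\Lambda f^3)+\delta+\beta^{-6}+f\beta^5/\delta\big)\le C\beta^{-6}.$$
By (15), Lemma 7(i) and the Cauchy–Schwarz inequality, bad situations with idle $t'$ contribute at most $C\beta^{-2}$ to (13).

*The remaining case.* Let $j$ be uniform in $J$. The pair $(t',j)$ has density at most $1/(wf)$ relative to a uniform pair, so (12) applies in (14). Since $|z_i-z_j|\le1/\beta$, the bracket in (13) is bounded, in mean on this event, by
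$$|g_i\cdot(m_{t,i}-m_{t_0,i})|+|g_j\cdot(m_{t',j}-m_{t_0,j})|+\tfrac12|\chi_t-\chi_{t'}|+C\frac{\log\beta}\beta+o(1).$$

On $\mathcal G$, at most $3\delta N$ sites are marked in each epoch. The times $t_0,t,t'$ lie in three consecutive epochs. By (11), the increments of $m$ between them have $L^2(\mathbf E)$ norm at most $C\sqrt\delta$, and those of $\chi$ at most $C\beta\sqrt\delta$. By (12), the bound for $m$ also holds for the versions with $i$ or $j$ erased, up to $o(1)$.

By Lemma 7(i), the projection of $g_i$ on the direction of its increment has $L^2(\mathbf E)$ norm at most $C\beta$. For $g_j$ the bound is $C_p\beta(wf)^{-1/p}$, which is at most $C\beta^2$ for a large fixed $p$. The first three terms thus contribute at most $C\beta^2\sqrt\delta=C/\beta$. ∎

*Proof of Proposition 5.* Lemmas 6 and 8 give $\mathbb EV_0\le\mathbb EM(\omega)+C_0\sqrt\epsilon N$ for large $\beta$ and $N$. At $\lambda=0$ nobody can seize, so the rules are symmetric in the two players. Exchanging their roles gives $\mathbb EV_0\ge\mathbb EM(\omega)-C_0\sqrt\epsilon N$. Since $V_0$ does not depend on $\omega$, the proposition follows. ∎

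### 4.5. Proof of Theorem 1

Let $\omega^{(K)}$ consist of $2K$ alternating blocks of lengths $\alpha_\pm N/K+O(1)$. We express its game in the form of Theorem 2.

At move $k$, let the mover label every site with one of his marks or with "no mark". A site keeps the first mark it receives. The mover pays $R(4K)^{2K-k}$ times the absolute difference between the fraction of newly marked sites and his quota. Together with $H/N$, and up to the negligible diagonal of $W$, this is a $2K$-move game.

Either player can follow his optimal strategy for $\omega^{(K)}$ on an imaginary legal board, changing as few labels as possible at each move. The two boards differ by at most $C_K$ times the opponent's total violation. He violates his own quota only when the sites run out, and then by at most the opponent's earlier violations. His penalties are therefore at most half of the opponent's. The two values per site thus differ by at most $C_K(1+\|W\|)^2/R+o(1)$. Letting $R\to\infty$ in Theorem 2, we find that $\mathbb EM(\omega^{(K)})/N$ converges to some $\mu_K$.

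The discrepancy of $\omega^{(K)}$ is at most $N/K+O(K)$. By Proposition 5, the $\mu_K$ converge to a limit $\mu$, and Theorem 1 holds for the expectations. Finally, $|M(\omega;W)-M(\omega;W')|\le C_0N\|W-W'\|_F$. Gaussian concentration and the Borel–Cantelli lemma give the almost sure statement. ∎

## 5. Discussion

For Gaussian two-body couplings, the value per site of a game with $N$ moves is determined, to any accuracy, by a game from a fixed level of the polynomial-time hierarchy. In particular, moving first is worth only $o(N)$. If both players may set Ising spins, $\phi=0$ and $\alpha=1/2$, the symmetry $W\mapsto-W$ then gives $\mu=0$.

Varga's nested free energy enters through its derivatives. The Gibbs weights define a random play, along which the expected final configuration is a martingale. It cannot change appreciably at many moves, however many moves there are.

We have not computed $\mu$ in general, and we do not claim that a particular negative replica ansatz gives it. The closing step in Sec. 3.4 also yields no rate of convergence. Both questions remain for further work.
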